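# Optimal Wasserstein Rates for Maximum Likelihood in Binomial Mixtures with Applications to Learning Populations of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $N$ individuals has an unknown vector of $d$ success probabilities, and each probability is observed through $t$ Bernoulli trials. We study the estimation of the distribution of these vectors in Wasserstein distance. For $d=1$, the nonparametric maximum likelihood estimator was known to be minimax optimal when $t\le N^{1/4-\varepsilon}$, and its optimality on a larger range was conjectured. We prove that it is minimax optimal for all $N$, all $t$ and every fixed $d$, with no logarithmic loss. It recovers the empirical distribution of the $N$ unknown vectors at the optimal rate
$$\frac1t+\frac{1}{\sqrt{t\log(e+Nt^{-d/2})}}.$$
When the vectors are drawn from a population, the optimal rate for that population is this quantity plus the rate under direct observation. The proof combines a cancellation in the likelihood equations with a deconvolution inequality that has no polynomial loss in $t$. As an application, we determine the best way to divide a budget of trials among individuals.

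**Keywords:** populations of parameters, nonparametric maximum likelihood, binomial mixtures, Wasserstein distance, Bernstein polynomials, minimax rates

**AMS 2020 Subject Classifications:** Primary 62G05; Secondary 62C20, 41A10, 68Q32.

## 1 Introduction

Many datasets consist of a limited number of binary outcomes from each of many heterogeneous sources. Students answer test questions, patients report responses, and a language model is sampled repeatedly on each problem of a benchmark. In the basic model, individual $i$ has a success probability $p_i$ drawn from an unknown distribution $P$, and we observe $t$ trials of each of $N$ individuals. A single $p_i$ can be estimated only to accuracy $t^{-1/2}$. The distribution $P$ can be estimated more accurately by pooling the individuals.

The standard method is the nonparametric maximum likelihood estimator (MLE) of Kiefer and Wolfowitz (1956), which has no tuning parameter. Vinayak, Kong, Valiant and Kakade (2019) proved that it is minimax optimal in the Wasserstein distance $W_1$ for $t\le N^{2/9-\varepsilon}$. They conjectured that the range extends to $N^{2/3-\varepsilon}$, and they raised the problem of estimating joint distributions of several parameters. Musco, Musco, Rosenblatt and Singh (2025) extended the range to $N^{1/4-\varepsilon}$.

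In this paper, we remove the restriction on $t$ and allow $d$ parameters per individual. Let $\hat P$ be the MLE and let $P_N$ be the empirical distribution of $p_1,\dots,p_N\in[0,1]^d$. The error has two sources:
$$W_1(\hat P,P)\le \underbrace{W_1(\hat P,P_N)}_{\text{finitely many trials}}+\underbrace{W_1(P_N,P)}_{\text{finitely many individuals}}.$$
The second term is classical. We prove that, for every fixed choice of $p_1,\dots,p_N$, the first is at most a constant depending on $d$ times
$$r_d(N,t)=\frac1t+\frac{1}{\sqrt{t\log(e+Nt^{-d/2})}}.$$
Theorem 6.3 shows that no estimator improves on either term. In particular, for $d=1$ the minimax risk for $P$ is of order
$$\frac1t+\frac1{\sqrt{t\log(eN)}}+\frac1{\sqrt N},\tag{1}$$
and the MLE attains it for every $N$ and $t$.

The main step concerns the difference between the observed and fitted distributions of the success frequencies. The likelihood equations say that this difference integrates every fitted posterior mean to zero. We may therefore subtract from a Lipschitz test function its own posterior mean, which leaves a residual of size $t^{-1/2}$. A crude consistency bound, applied to this residual, shows that the fitted distribution is accurate in $W_1$ well below the noise scale $t^{-1/2}$. A deconvolution inequality then transfers this accuracy to $\hat P$.

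The new range matters when $N$ and $t$ can be chosen. For a fixed total number of trials, the optimal design has $t\asymp N/\log N$ (Corollary 7.1). This lies beyond both the earlier theorems and the conjectured range.

## 2 Related Work

Tian, Kong and Valiant (2017) showed that moment matching attains the optimal error $O(1/t)$ when $N$ is exponentially large in $t$. They also gave a multivariate version. For $d=1$, Vinayak et al. (2019) proved that the MLE has error $O(1/t)$ when $t=O(\log N)$, and error
$$O\!\left(\frac1{\sqrt{t\log N}}\right)\qquad\text{when }\log N\lesssim t\lesssim N^{2/9-\varepsilon},$$
together with matching lower bounds. Their range is limited by an estimate of the coefficients of the degree-$m$ Chebyshev polynomial in the degree-$t$ Bernstein basis. They conjectured a bound on these coefficients of the form $e^{O(m^2/t)}$, without a polynomial factor in $t$. Musco et al. (2025) reached $t\le N^{1/4-\varepsilon}$ through a sharper relation between Chebyshev moments and $W_1$, and observed that the conjectured coefficient bound would give $t\le N^{1-\varepsilon}$. Lemma 4.1 proves a bound of this form for every bounded polynomial. Section 5 supplies the further argument that covers all $t$, all fixed $d$, and fixed parameters.

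A parallel literature treats Poisson observations. Han, Jiao and Weissman (2018) introduced local moment matching to estimate a sorted probability vector, and our lower bound follows their localization strategy. Han and Shiragur (2021) approximate a Lipschitz function by a Poisson expectation whose coefficients remain close to the function. That result is the closest precedent for Theorem 4.2. Miao, Kong, Vinayak, Sun and Han (2024) prove Wasserstein bounds for the MLE in Poisson mixtures.

Lee and Kennedy (2026) study pointwise minimax estimation for binomial mixtures with a Hölder-smooth mixing density, including unequal numbers of trials. We use a different loss and make no assumption on the mixing distribution.

## 3 Setup

**Notation.** We write $|\cdot|$ for the $\ell_1$ norm on $\mathbb R^d$ and $\mu(g)$ for $\int g\,d\mu$. For probability measures on $[0,1]^d$,
$$W_1(\mu,\nu)=\sup\{(\mu-\nu)(g): g\text{ is 1-Lipschitz}\}.$$
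The positive constants $C,c$ depend only on $d$ and may change from line to line.

**The model.** Given $p_i\in[0,1]^d$, we observe $Y_i\in\mathcal Y=\{0,1/t,\dots,1\}^d$ with probability mass function
$$K(y,p_i),\qquad\text{where}\quad K(y,p)=\prod_{j=1}^d\binom{t}{ty_j}p_j^{ty_j}(1-p_j)^{t-ty_j}.$$
The observations are independent given the parameters. In the *fixed model*, the $p_i$ are arbitrary and the target is $P_N=N^{-1}\sum_i\delta_{p_i}$. In the *random model*, they are i.i.d. from $P$ and the target is $P$.

For a probability measure $Q$ on $[0,1]^d$, define the mixture and the posterior mean by
$$f_Q(y)=\int K(y,p)\,Q(dp),\qquad Q(u\mid y)=\frac1{f_Q(y)}\int u(p)K(y,p)\,Q(dp).$$
If $f_Q(y)=0$, set $Q(u\mid y)=Q(u)$. Let $h$ be the empirical distribution of $Y_1,\dots,Y_N$, and write $f=f_{P_N}$. Thus $\mathbb Eh=f$ in the fixed model.

**The estimator.** An MLE maximizes $h(\log f_Q)$ over all probability measures $Q$ on $[0,1]^d$. One exists by compactness. Our results also cover approximate solutions.

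**Definition 3.1 (Likelihood estimator).** A probability measure $\hat P$ on $[0,1]^d$, with $\hat f=f_{\hat P}$, is a *likelihood estimator* if $\hat f(Y_i)>0$ for all $i$ and
$$D(p):=\frac1N\sum_{i=1}^N\frac{K(Y_i,p)}{\hat f(Y_i)}\le1+\eta\quad\text{for all }p\in[0,1]^d,\qquad \eta=(Nt)^{-1/2}.$$

The derivative of the objective along $(1-a)\hat P+a\delta_p$ at $a=0$ is $D(p)-1$. Hence every MLE satisfies $D\le1$, which is the gradient condition of Lindsay (1983).

**Direct observation.** Put $w_1(N)=N^{-1/2}$, $w_2(N)=\sqrt{\log(eN)/N}$, and $w_d(N)=N^{-1/d}$ for $d\ge3$.

**Theorem 3.2 (Dudley, 1969; Ajtai, Komlós and Tusnády, 1984; see Bobkov and Ledoux, 2021).** For every $P$ on $[0,1]^d$, the empirical measure of $N$ i.i.d. draws satisfies $\mathbb EW_1(P_N,P)\le Cw_d(N)$. If $U_N,U_N'$ are the empirical measures of two independent uniform samples of size $N$, then $\mathbb EW_1(U_N,U_N')\ge cw_d(N)$.

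**Concentration.** Suppose that $F$ is a function of independent variables and that changing the $i$th variable changes $F$ by at most $c_i$. McDiarmid's (1989) inequality states that
$$\mathbb P\{F>\mathbb EF+a\}\le\exp\Big(-2a^2\Big/\sum_ic_i^2\Big).$$
Also, for independent $Z_1,\dots,Z_N$ and disjoint sets $B_1,\dots,B_J$, bounding each variance and applying Cauchy–Schwarz gives
$$\mathbb E\sum_{j=1}^J\Big|\frac1N\sum_{i=1}^N\big(\mathbf 1\{Z_i\in B_j\}-\mathbb P\{Z_i\in B_j\}\big)\Big|\le\sqrt{J/N}.\tag{2}$$

**Trigonometric approximation.** We use two classical facts (DeVore and Lorentz, 1993). Bernstein's inequality states that a trigonometric polynomial $S$ of degree at most $M$ satisfies $\|S'\|_\infty\le M\|S\|_\infty$. For each $M\ge1$, the Jackson kernel is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $M$ and has first absolute moment $O(1/M)$.

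## 4 A deconvolution inequality for binomial mixtures

Every univariate polynomial $q$ of degree at most $t$ has a unique representation $q(p)=\mathbb E\,b(X)$ with $X\sim\mathrm{Bin}(t,p)$. The values $b(0),\dots,b(t)$ are its Bernstein coefficients.

**Lemma 4.1 (Bernstein coefficients).** If $q$ has degree at most $M\le t$, then
$$\max_x|b(x)|\le\frac{(t+M)!\,(t-M)!}{(t!)^2}\,\max_{[0,1]}|q|\le4^{M^2/t}\max_{[0,1]}|q|.$$

*Proof.* We first recall the diagonalization of the beta–binomial operator (see Diaconis, Khare and Saloff-Coste, 2008). Let $\pi$ be the $\mathrm{Beta}(1/2,1/2)$ prior, and define
$$(Au)(p)=\mathbb E_{X\sim\mathrm{Bin}(t,p)}\,\pi(u\mid X/t).$$
This operator is self-adjoint on $L^2(\pi)$. The posterior mean of $p^m$ is $\prod_{l=0}^{m-1}(X+\frac12+l)/(t+1+l)$. Consequently, for $m\le t$, the operator maps $p^m$ to a polynomial of degree $m$ with leading coefficient
$$\lambda_m=\frac{(t!)^2}{(t+m)!\,(t-m)!}.$$
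The orthogonal polynomials of $\pi$ are therefore eigenfunctions with these eigenvalues. They are the Chebyshev polynomials $T_m(2p-1)$.

Write $q=\sum_{m\le M}c_mT_m(2p-1)$ and $\tilde q=\sum_{m\le M}c_m\lambda_m^{-1}T_m(2p-1)$. Since $A\tilde q=q$, we have $b(x)=\pi(\tilde q\mid x/t)$. It suffices to bound $\tilde q$ on $[0,1]$.

Consider
$$\Gamma(z)=\prod_{j>t}(1-z/j^2)^{-1}=\sum_{k\ge0}a_kz^k,\qquad |z|<(t+1)^2.$$
All $a_k$ are nonnegative. For $m\le t$,
$$\prod_{j=t+1}^n\Big(1-\frac{m^2}{j^2}\Big)=\lambda_m\frac{(n+m)!\,(n-m)!}{(n!)^2}\longrightarrow\lambda_m,$$
so $\Gamma(m^2)=\lambda_m^{-1}$. Put $S(\theta)=q(\frac{1+\cos\theta}2)=\sum_mc_m\cos m\theta$. Then
$$\tilde q\Big(\frac{1+\cos\theta}2\Big)=\sum_{k\ge0}a_k(-1)^kS^{(2k)}(\theta).$$
By Bernstein's inequality, the absolute value is at most $\sum_ka_kM^{2k}\|S\|_\infty=\Gamma(M^2)\|S\|_\infty$. This is the first inequality.

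Finally, $\log\Gamma$ is convex on $[0,t^2]$, vanishes at zero, and satisfies $\log\Gamma(t^2)=\log\binom{2t}t\le t\log4$. Hence $\log\Gamma(M^2)\le(M^2/t)\log4$. ∎

**Theorem 4.2 (Deconvolution in Wasserstein distance).** For probability measures $Q,Q'$ on $[0,1]^d$ and every integer $1\le M\le t$,
$$W_1(Q,Q')\le\frac CM+2\cdot4^{dM^2/t}\,W_1(f_Q,f_{Q'}).$$

*Proof.* Let $g$ be 1-Lipschitz, and extend it to a 1-Lipschitz function on $\mathbb R^d$. Convolve
$$\theta\mapsto g(\tfrac12+\cos\theta_1,\dots,\tfrac12+\cos\theta_d)$$
with the Jackson kernel in each coordinate. The result is even in each coordinate, has partial derivatives bounded by one, and is within $C/M$ of the original function. It is thus a polynomial $q$ of degree at most $M$ in each variable $p_j=\frac12+\cos\theta_j$. Since $|\sin\theta_j|\ge\sqrt3/2$ when $p_j\in[0,1]$, we have
$$|q-g|\le C/M,\qquad|\partial_jq|\le2\qquad\text{on }[0,1]^d.$$

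Write $q(p)=\sum_{y\in\mathcal Y}b(y)K(y,p)$. The differences $t\{b(y+e_j/t)-b(y)\}$ are the Bernstein coefficients of $\partial_jq$, in the basis of degree $t-1$ in coordinate $j$ and degree $t$ in the others. Apply Lemma 4.1 to one coordinate at a time. Coordinate $j$ contributes a factor at most $4^{(M-1)^2/(t-1)}\le4^{M^2/t}$, or a factor one if $t=1$. Each other coordinate contributes at most $4^{M^2/t}$.

It follows that $b$ is Lipschitz on $\mathcal Y$ with constant $2\cdot4^{dM^2/t}$, and it extends to the cube with the same constant. The identity $(Q-Q')(q)=(f_Q-f_{Q'})(b)$ completes the proof. ∎

## 5 Cancellation in the likelihood equations and the accuracy of the fitted mixture

To improve on the error $t^{-1/2}$ by means of Theorem 4.2, we need $W_1(\hat f,f)$ to be much smaller than $t^{-1/2}$. We compare both distributions with $h$. Throughout this section, the parameters are fixed and $\hat P$ is a likelihood estimator.

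### 5.1 Posterior means cancel

For an exact MLE, part (b) below holds with zero on the right. It is then the self-consistency property of Laird (1978).

**Proposition 5.1 (Consequences of the gradient condition).** Let $V(y)=\hat P(|y-\cdot|^2\mid y)$. Then:

- (a) $h(f/\hat f)\le1+\eta$;
- (b) $|(h-\hat f)(\hat P(g\mid\cdot))|\le d\eta$ for every 1-Lipschitz $g$;
- (c) $h(V)\le5d^2/t$ and $\hat f(V)\le d^2/(4t)$.

*Proof.* Part (a) follows from $h(f/\hat f)=P_N(D)$.

The expression in (b) equals $|\hat P(g(D-1))|$. Since $\hat P(D)=1$ and $D\le1+\eta$, we have $\hat P(|D-1|)\le2\eta$. Subtracting a constant from $g$, we may assume $|g|\le d/2$. This proves (b).

For (c), fix $p$ and a coordinate $j$. Let $p^\theta$ be obtained by replacing $p_j$ with $p_je^\theta/(1-p_j+p_je^\theta)$. Hoeffding's bound on the binomial moment generating function gives
$$K(y,p)e^{\theta t(y_j-p_j)}=K(y,p^\theta)\,\mathbb E_{X\sim\mathrm{Bin}(t,p_j)}e^{\theta(X-tp_j)}\le e^{t\theta^2/8}K(y,p^\theta).$$
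Take $\theta=\pm t^{-1/2}$ and use $z^2\le e^z+e^{-z}$. The gradient condition at the two points $p^\theta$ yields
$$\frac1N\sum_{i=1}^N\frac{K(Y_i,p)}{\hat f(Y_i)}\,t(Y_{ij}-p_j)^2\le2e^{1/8}(1+\eta)\le5.$$
Integrate against $\hat P$ and use $|y-p|^2\le d\sum_j(y_j-p_j)^2$ to obtain the first bound. The second follows from the binomial variance. ∎

The proof of (b) gives $|h(\hat P(g\mid\cdot))-\hat P(g)|\le d\eta$, and we have $|g(y)-\hat P(g\mid y)|\le\sqrt{V(y)}$. Thus, for every dataset,
$$W_1(\hat P,h)\le d\eta+d\sqrt{5/t}\le4d/\sqrt t.\tag{3}$$

### 5.2 Cells on which posteriors are nearly constant

There are $(t+1)^d$ possible observations, but nearby observations give similar posteriors. Write $\operatorname{osc}_B\varphi=\max_B\varphi-\min_B\varphi$, and let $\#B$ denote cardinality.

**Lemma 5.2 (A partition of the observations).** Let $0<\tau\le1/4$. There is a partition $\mathcal B$ of $\mathcal Y$ into at most $(4\sqrt t/\tau)^d$ cells, each of diameter at most $2d\tau/\sqrt t$, with the following property. For every probability measure $Q$ and all measurable functions $u_B:[0,1]^d\to[-1,1]$,
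$$\sum_{B\in\mathcal B}f_Q(B)\operatorname{osc}_BQ(u_B\mid\cdot)\le C\tau.$$

*Proof.* First let $d=1$, and use the counts $x=ty$. Group the counts $x\le t/2$ according to $\lfloor\sqrt x/\tau\rfloor$. Group the counts $x>t/2$ according to $\lfloor\sqrt{t-x}/\tau\rfloor$. This gives at most $4\sqrt t/\tau$ intervals.

A cell $B=\{a,\dots,a'\}$ in the lower half has $a'-a\le2\tau\sqrt{a'}$, which gives the diameter bound. If $a'>a$, then $\sqrt a\ge\sqrt{a'}/2$, so $\#B\le2(a'-a)\le8\tau\sqrt a$. By symmetry, every cell with more than one element satisfies
$$\#B\le8\tau\sqrt{\min(x,t-x)}\qquad\text{for all }x\in B.$$

Fix $0<p<1$. Let $k_t$ be the $\mathrm{Bin}(t,p)$ mass function, and put $\sigma^2=(t+1)p(1-p)$. A direct calculation gives
$$k_t(z)-k_t(z-1)=k_{t+1}(z)\,\frac{(t+1)p-z}{\sigma^2}.$$
Bound each oscillation by the sum of the absolute successive differences in its cell. With $Z\sim\mathrm{Bin}(t+1,p)$, this gives
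$$\sum_B\#B\operatorname{osc}_Bk_t\le\frac{8\tau}{\sigma^2}\,\mathbb E\Big[\sqrt{\min(Z,t+1-Z)}\;|Z-\mathbb EZ|\Big]\le12\tau.$$
The last step uses Cauchy–Schwarz and $\mathbb E\min(Z,t+1-Z)\le2\sigma^2$. The bound $12\tau$ extends to $p\in\{0,1\}$ by continuity. Hence $\sum_B\#B\max_Bk_t$ and $\sum_B\#B\min_Bk_t$ are both within $12\tau$ of one.

For general $d$, take products of these cells. The last two sums factor over coordinates. Writing $o_B(p)=\operatorname{osc}_BK(\cdot,p)$, we obtain
$$\sum_B\#B\,o_B(p)\le C\tau\qquad\text{for every }p.\tag{4}$$

Now fix a cell with $f_Q(B)>0$. Put $\bar K(p)=\max_{y\in B}K(y,p)$ and $m_B=Q(u_B\bar K)/Q(\bar K)$. For $y\in B$, split $\bar K$ into $K(y,\cdot)$ and a nonnegative remainder. This expresses $m_B$ as a convex combination of $Q(u_B\mid y)$ and a number in $[-1,1]$, where the latter has weight at most $Q(o_B)/Q(\bar K)$. Therefore
$$\operatorname{osc}_BQ(u_B\mid\cdot)\le4Q(o_B)/Q(\bar K).$$
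Multiply by $f_Q(B)\le\#B\,Q(\bar K)$, sum over the cells, and apply (4). ∎

For probability measures $\mu,\nu$ on $\mathcal Y$, write $\|\mu-\nu\|_{\mathcal B}=\sum_B|\mu(B)-\nu(B)|$. Comparing conditional means within each cell shows that, whenever $|\varphi|\le1$,
$$|(\mu-\nu)(\varphi)|\le\|\mu-\nu\|_{\mathcal B}+\sum_B\nu(B)\operatorname{osc}_B\varphi.\tag{5}$$

### 5.3 The fitted and observed distributions

**Theorem 5.3 (Fit below the noise scale).** Let $\mathcal B$ be the partition of Lemma 5.2, and put $\epsilon=\|h-f\|_{\mathcal B}+\tau+N^{-1/2}$. For every dataset,
$$W_1(h,\hat f)\le C\,\epsilon^{1/4}/\sqrt t.$$

*Proof.* Note that $\epsilon\le4$. We begin with the standard consistency argument for convex models (van de Geer, 1993).

Let $Q=(\hat P+P_N)/2$, let $u=d(\hat P-P_N)/d(\hat P+P_N)$, and put $\varphi=Q(u\mid\cdot)$. Then $|u|\le1$, and $\varphi=(\hat f-f)/(\hat f+f)$ wherever the denominator is positive. Since $(1-z)/(1+z)\ge(1-z)/2$ for $z\ge0$, Proposition 5.1(a) gives $h(\varphi)\ge-\eta/2$. On the other hand, Cauchy–Schwarz gives
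$$-f(\varphi)=\frac12\sum_{y:\,f_Q(y)>0}\frac{(\hat f(y)-f(y))^2}{\hat f(y)+f(y)}\ge\frac14\|\hat f-f\|_1^2.$$
By (5), Lemma 5.2 and $f\le2f_Q$,
$$\tfrac14\|\hat f-f\|_1^2\le\eta/2+(h-f)(\varphi)\le C\epsilon.$$
Consequently,
$$\|h-\hat f\|_{\mathcal B}\le C\sqrt\epsilon.\tag{6}$$

We now use the cancellation. Fix a 1-Lipschitz $g$ and a number $R>0$. Let $u_y(p)$ be $\sqrt t\,(g(y)-g(p))/R$ clipped to $[-1,1]$, and put $\gamma(y)=\hat P(u_y\mid y)$. Clipping a number $z$ to $[-R,R]$ changes it by at most $z^2/R$. Thus
$$\big|\sqrt t\,\{g(y)-\hat P(g\mid y)\}-R\gamma(y)\big|\le tV(y)/R.$$
Parts (b) and (c) of Proposition 5.1 give
$$\sqrt t\,|(h-\hat f)(g)|\le dN^{-1/2}+C/R+R\,|(h-\hat f)(\gamma)|.\tag{7}$$

Choose a point $y_B$ in each cell. For $y\in B$, the diameter bound gives $\|u_y-u_{y_B}\|_\infty\le2d\tau/R$. Applying Lemma 5.2 with $Q=\hat P$ and $u_B=u_{y_B}$, we obtain
$$\sum_B\hat f(B)\operatorname{osc}_B\gamma\le C\tau+4d\tau/R.$$
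By (5) and (6), the right side of (7) is at most $C(\epsilon+1/R+R\sqrt\epsilon)$. Take $R=\epsilon^{-1/4}$ and then the supremum over $g$. ∎

### 5.4 The sampling fluctuation

Define
$$\rho=t^{d/2}/N,\qquad\xi=\sqrt t\,W_1(h,f).$$
The binomial variance shows that $\mathbb EW_1(h,P_N)$ and $W_1(f,P_N)$ are each at most $d/(2\sqrt t)$. Hence $\mathbb E\xi\le d$ always. The next bound is better when $\rho$ is small.

**Proposition 5.4.** If $\tau=\rho^{1/(3d+4)}\le1$, then $\mathbb E\xi\le C\tau$.

*Proof.* Let $[y]$ be obtained by rounding each coordinate of $y$ down to a multiple of $\tau/\sqrt t$. For a 1-Lipschitz $g$, put $G_i=g([Y_i])-g([p_i])$. The second term is deterministic and cancels on centering, so
$$\Big|(h-f)(g)-\frac1N\sum_i(G_i-\mathbb EG_i)\Big|\le\frac{2d\tau}{\sqrt t}.$$
We have $|G_i|\le\Delta_i:=|[Y_i]-[p_i]|$ and $\mathbb E\Delta_i^2\le C/t$. Put $a=1/(\tau\sqrt t)$, and split $G_i$ according to whether $\Delta_i>a$.

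The parts with $\Delta_i>a$ contribute at most $2\max_i\mathbb E\Delta_i^2/a\le C\tau/\sqrt t$ to the expected supremum over $g$.

The remaining part is a common function of the pair $([p_i],[Y_i])$. It is bounded by $a$ and vanishes unless the two grid points are within distance $a$. The number of such pairs is at most
$$(2\sqrt t/\tau)^d(3/\tau^2)^d=6^dN\tau^4.$$
By (2), this part contributes at most $a\,6^{d/2}\tau^2\le C\tau/\sqrt t$ to the expected supremum. ∎

## 6 Minimax optimality of maximum likelihood

### 6.1 The upper bound

**Theorem 6.1 (Fixed parameters).** For all $N,t\ge1$ and all $p_1,\dots,p_N\in[0,1]^d$, every likelihood estimator satisfies
$$\mathbb EW_1(\hat P,P_N)\le Cr_d(N,t),\qquad\mathbb P\{W_1(\hat P,P_N)>Cr_d(N,t)\}\le2e^{-\sqrt N}.$$

*Proof.* Put $\tau=\rho^{1/(3d+4)}$ and $\Lambda=\log(e+1/\rho)$. Changing one of the $Ntd$ independent trials changes $\xi$ by at most $1/(N\sqrt t)$. McDiarmid's inequality gives
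$$\mathbb P\{\xi>\mathbb E\xi+\sqrt d\,N^{-1/4}\}\le e^{-\sqrt N}.\tag{8}$$

Suppose first that $\tau>4^{-8d}$. Then $\Lambda\le C$, so $r_d(N,t)\ge c/\sqrt t$. By (3),
$$W_1(\hat P,P_N)\le W_1(\hat P,h)+W_1(h,f)+W_1(f,P_N)\le(5d+\xi)/\sqrt t.$$
Both claims follow from $\mathbb E\xi\le d$ and (8).

Now suppose that $\tau\le4^{-8d}$. Use this $\tau$ in Lemma 5.2, and put $\zeta=\|h-f\|_{\mathcal B}$. By (2),
$$\mathbb E\zeta\le2^d\sqrt{\rho\tau^{-d}}\le C\tau.$$
Changing one $Y_i$ changes $\zeta$ by at most $2/N$, so
$$\mathbb P\{\zeta>\mathbb E\zeta+2N^{-1/4}\}\le e^{-\sqrt N}.\tag{9}$$
Since $\rho\ge1/N$, we have $N^{-1/4}\le\rho^{1/4}\le\tau$. Theorem 5.3 therefore gives
$$\sqrt t\,W_1(\hat f,f)\le\xi+C(\zeta+2\tau)^{1/4}.$$
The right side has expectation at most $C\tau^{1/4}$, by Proposition 5.4 and Jensen's inequality. By (8) and (9), it is also at most $C\tau^{1/4}$ with probability at least $1-2e^{-\sqrt N}$.

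Apply Theorem 4.2 with
$$M=\left\lfloor\min\left\{t,\sqrt{\frac{t\log_4(1/\tau)}{8d}}\right\}\right\rfloor\ge1.$$
Then $4^{dM^2/t}\le\tau^{-1/8}$. In expectation, and on the same event, $W_1(\hat P,P_N)$ is at most
$$C\left(\frac1t+\frac1{\sqrt{t\log(1/\tau)}}+\frac{\tau^{1/8}}{\sqrt t}\right).$$
Finally, $\tau^{1/8}\le C/\sqrt{\log(1/\tau)}$ and $\log(1/\tau)\ge c\Lambda$. ∎

**Corollary 6.2 (Random parameters).** For every $P$ on $[0,1]^d$, every likelihood estimator satisfies
$$\mathbb EW_1(\hat P,P)\le C\{r_d(N,t)+w_d(N)\}.$$

*Proof.* Apply Theorem 6.1 conditionally on the parameters, and add the bound of Theorem 3.2. ∎

### 6.2 A matching lower bound

**Theorem 6.3 (Tightness).** For all $N,t\ge1$, every estimator $\tilde P$ satisfies
$$\sup_{p_1,\dots,p_N}\mathbb EW_1(\tilde P,P_N)\ge c\,r_d(N,t),\qquad\sup_P\mathbb EW_1(\tilde P,P)\ge c\{r_d(N,t)+w_d(N)\}$$
in the fixed and random models, respectively.

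*Proof.* We place a pair of measures with matching moments in each of many small regions. Such pairs on Chebyshev nodes are standard; see Kong and Valiant (2017). Put
$$\Lambda=\log(e+Nt^{-d/2}),\qquad s=\min(t,\Lambda),\qquad\ell=\tfrac18\sqrt{s/t},\qquad L=12\lceil ds\rceil.$$
Since $s\ge1$ and $r_d(N,t)\le2/\sqrt{ts}$, we have $\ell/L\ge c\,r_d(N,t)$.

*The construction.* Let $z_k=\cos(k\pi/L)$ for $0\le k<2L$. Let $\nu_0$ be the law of $z_k$ for a uniform even $k$, and let $\nu_1$ be its law for a uniform odd $k$. Both integrate $T_m$ to zero for $0<m<L$, so their moments of order less than $L$ agree.

Call an odd $k$ *central* if $|\sin(k\pi/L)|>1/2$. Because $12$ divides $L$, exactly two thirds of the odd indices are central. For such $k$, we have $|\sin|\ge1/2$ throughout $[(k-1)\pi/L,(k+1)\pi/L]$. Hence $z_k$ is at distance at least $1/L$ from the support of $\nu_0$.

The cube $[1/4,3/4]^d$ contains a grid of spacing $4\ell$ with $J_0\ge(t/s)^{d/2}$ points. Choose $J=\min(J_0,N)$ of them, $v_1,\dots,v_J$. For $a\in\{0,1\}$, let $\nu_{j,a}$ be the image of $\nu_a$ under $z\mapsto v_j+\ell ze_1$. Draw $\omega$ uniformly from $\{0,1\}^J$, and then draw the parameters independently from
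$$P_\omega=\frac1J\sum_{j=1}^J\nu_{j,\omega_j}.$$
Let $P^*$ denote either target, $P_N$ or $P_\omega$. In each model, the worst-case risk is at least the average risk under this construction.

*The data say little about each bit.* Let $v\in[1/4,3/4]$ be the first coordinate of $v_j$. For $t$ Bernoulli outcomes $x_1,\dots,x_t$, the likelihood ratio of the parameter $v+u$ to the parameter $v$ is
$$\prod_{l=1}^t\Big(1+u\,\frac{x_l-v}{v(1-v)}\Big).$$
The monomials in the variables $x_l-v$ are orthogonal under the parameter $v$. Expand the product and integrate it against the difference of the two mixing measures. All terms of degree less than $L$ cancel. Cauchy–Schwarz and $v(1-v)\ge3/16$ then give
$$\|f_{\nu_{j,0}}-f_{\nu_{j,1}}\|_1^2\le4\sum_{k=L}^t\binom tk\Big(\frac{16\ell^2}3\Big)^k\le4\sum_{k\ge L}\Big(\frac{es}{12k}\Big)^k\le e^{-2L}.$$

If $s=t$, then $L>t$ and the first sum is empty, so the data do not depend on $\omega_j$. Otherwise $s=\Lambda$ and $N/J\le\Lambda^{d/2}e^\Lambda$. The laws $\mathbb P_0,\mathbb P_1$ of the data given $\omega_j=0,1$ then have total variation distance at most
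$$(N/J)e^{-L}\le e^{(1+d/2-12d)\Lambda}.$$
In both cases the distance is at most $1/20$.

*Each bit affects the target.* Let $G_j=\{v_j+\ell z_ke_1:k\text{ central}\}$, and define
$$g_j(p)=\big(\ell/L-\operatorname{dist}(p,G_j)\big)_+.$$
These functions are 1-Lipschitz and have disjoint supports. Every sum $\sum_j\pm g_j$ is therefore 2-Lipschitz, and
$$W_1(\tilde P,P^*)\ge\frac12\sum_j|\tilde P(g_j)-P^*(g_j)|.\tag{10}$$

Put $\kappa=\ell/(3LJ)$. If $\omega_j=0$, then $P^*(g_j)=0$. If $\omega_j=1$, then $P_\omega(g_j)\ge2\kappa$. In that case the number of parameters in $G_j$ is binomial with mean $2N/(3J)\ge2/3$. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/10$. Thus, for either target,
$$\mathbb P\{P^*(g_j)\ge\kappa\mid\omega_j=1\}\ge1/10.$$
With $E_j=\{\tilde P(g_j)\ge\kappa/2\}$, it follows that
$$\mathbb E|\tilde P(g_j)-P^*(g_j)|\ge\frac\kappa4\Big(\mathbb P_0(E_j)+\frac1{10}-\mathbb P_1(E_j)\Big)\ge\frac\kappa{80}.$$
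Summing in (10) gives the lower bound $\ell/(480L)\ge c\,r_d(N,t)$ in both models.

*The direct-observation term.* Let $P$ be the empirical measure of $2N$ independent uniform points, and draw the $N$ parameters by sampling their indices. At least $N$ indices are unused. Resample the points at the first $N$ unused indices to obtain $P'$. The pairs $(\tilde P,P)$ and $(\tilde P,P')$ have the same law. Hence
$$2\,\mathbb EW_1(\tilde P,P)\ge\mathbb EW_1(P,P')=\tfrac12\mathbb EW_1(U_N,U_N')\ge cw_d(N)$$
by Theorem 3.2. The larger of the two lower bounds is at least half their sum. ∎

For $d=1$, these results give (1). Indeed, $\log(e+N/\sqrt t)\asymp\log(eN)$ when $t\le N$, and the term $N^{-1/2}$ dominates when $t>N$.

### 6.3 Connection to prior work

The analyses of Vinayak et al. (2019) and Musco et al. (2025) control a polynomial moment by multiplying its largest Bernstein coefficient by the total variation error of the fitted mixture. They bound that error by counting the $t+1$ possible observations, which gives no information once $t$ is of order $N$.

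Our proof also contains an estimate of this kind, namely (6), and that estimate is far from sharp. It suffices because it is applied in (7) only after the posterior mean has been removed, so it multiplies a residual of size $t^{-1/2}$. Any fixed positive power of $\rho$ is then enough, since its exponent affects only the constant in Theorem 6.1. When $1/\rho$ grows more slowly than every power of $t$, this argument depends on Lemma 4.1 having no polynomial factor in $t$.

## 7 Applications to repeated binary measurements

### 7.1 Dividing a budget of trials

Suppose that an evaluator wants the distribution of a model's success probability over a population of problems. The evaluator chooses the number $N$ of problems and the number $t$ of attempts per problem.

**Corollary 7.1 (Optimal allocation).** Let $d=1$ and $n\ge2$. Among all designs with $Nt\le n$, the smallest minimax risk for $P$ is of order $(n\log n)^{-1/4}$. The MLE attains it with $N\asymp\sqrt{n\log n}$ and $t\asymp\sqrt{n/\log n}$.

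*Proof.* The sum of the last two terms of (1) is at least $2(Nt\log(eN))^{-1/4}\ge2(n\log(en))^{-1/4}$. For the stated design, all three terms are $O((n\log n)^{-1/4})$. ∎

Formula (1) also shows that the direct-observation rate $N^{-1/2}$ is attainable exactly when $t\gtrsim N/\log(eN)$. The raw frequency distribution $h$ needs $t\gtrsim N$, because its error is of order $t^{-1/2}$ when $P=\delta_{1/2}$.

### 7.2 Paired comparisons

Let $d=2$, with the two coordinates describing two treatments or two models on the same individual. Put $\Delta(p)=p_1-p_2$.

**Corollary 7.2 (Distribution of differences).** Fix $\varepsilon>0$, and let $t\le N^{1-\varepsilon}$. Up to constants depending on $\varepsilon$, the minimax $W_1$ risk for the law of $\Delta$ under $P$ is $1/t+1/\sqrt{t\log(eN)}$. The law of $\Delta$ under the bivariate MLE attains it.

*Proof.* The map $\Delta$ is 1-Lipschitz, so Corollary 6.2 applies. In this range, $\log(e+N/t)\asymp_\varepsilon\log(eN)$ and $w_2(N)\lesssim_\varepsilon1/\sqrt{t\log(eN)}$. For the lower bound, set the second coordinate to zero and apply Theorem 6.3 with $d=1$. ∎

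### 7.3 Limitations

First, the constants depend on $d$, and we have not determined the rate when the dimension grows. Second, all individuals have the same number of trials. With unequal numbers, the results apply after discarding trials, but they do not show that the MLE based on all the data is optimal for that design. Third, the guarantees concern $W_1$ and do not imply pointwise accuracy of a density estimate.

## 8 Conclusion

We determined the minimax Wasserstein risk for learning a population of binomial parameters, for every number of individuals, every number of trials and every fixed dimension. It is of order $r_d(N,t)$ for the individuals actually observed, and of order $r_d(N,t)+w_d(N)$ for the population from which they were drawn. The MLE attains both rates without tuning, as does any approximate solution that satisfies Definition 3.1. This proves the optimality conjectured by Vinayak et al. (2019) and extends it to the whole range of $t$ and to joint distributions. Whether the MLE remains optimal for every pattern of unequal trial counts is open.
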